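# Threshold paths in orthogonal greedy learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** δ-thresholding orthogonal greedy learning (δ-TOGL), proposed by Xu, Lin, Zeng and Xu, accepts an atom once its correlation with the normalized residual reaches δ. Two advantages have been claimed for it: the first such atom may be taken, and the estimator is insensitive to δ. In this paper, we determine how far the two can hold together by counting the pieces of the solution path in δ. With $n$ atoms and thresholds that allow $k$ iterations, the worst-case count has order $n^k$. We prove that noise in the outputs alone lowers the expected count to $O(n^{1+H_k})$ for every dictionary, where $H_k$ is the harmonic number. Furthermore, we show that an exponent of order $\log k$ is necessary. With $m$ samples, $n\le m$ and $\delta\ge m^{-1/4}$, the largest expected number of pieces is $\exp(\Theta(\log^2m))$. The generalization error can jump this many times between the orders $m^{-11/12}$ and $m^{-1/4}$.

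## 1. Introduction

A learning system usually produces a family of estimators indexed by one parameter, and the user has to choose among them. The number of pieces in this family measures the cost of following it exactly. The lengths of the pieces measure how precisely the parameter must be specified to reproduce an estimator.

For orthogonal greedy learning (OGL) [2], the parameter is the number of iterations, and $k$ iterations give $k+1$ nested models. Xu, Lin, Zeng and Xu [13] replaced this parameter by a correlation threshold δ, following a device from greedy approximation [11] (see also [14]). They called the resulting system δ-TOGL.

### 1.1. Elements of path complexity

Solution paths have been studied from three directions.

- **Worst-case size.** The paths of the support vector machine [4] and of the Lasso [7] can have exponentially many pieces.
- **Size under noise.** Such examples are often fragile, as smoothed analysis [10] makes precise. Li and Singer [6] showed that a Gaussian perturbation of the design makes the Lasso path polynomial with high probability. Sharma [9] bounds its expected length.
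- **Parameter tuning.** Gupta and Roughgarden [5] and Balcan, Dick and Vitercik [1] control the discontinuities of parameterized greedy heuristics on perturbed instances. A typical argument takes a union bound over the possible comparisons. For δ-TOGL a comparison depends on the whole selected span, so this union has order $n^k$ terms.

### 1.2. Motivations of threshold paths

The closing remark of [13] names two advantages of δ-TOGL. One is low sensitivity to the parameter. The other is that the search can end at the first atom above the threshold, a rule developed in [12].

These advantages compete. If the most correlated atom is always taken, δ only decides when to stop. If the first admissible atom is taken, a small change in δ can replace one atom and thereby alter every later decision. We ask how often this can happen, and whether the noise already present in regression prevents it. We are not aware of earlier bounds for this path.

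### 1.3. Our contributions

- We determine the worst-case size of the path. One data set can generate as many estimators as there are $k$-subsets of the dictionary, up to a factor $C^k$ (Theorem 3.1).
- We prove that output noise reduces the exponent of $n$ from $k$ to at most $1+H_k\le2+\log k$. The dictionary is arbitrary and is not perturbed (Theorem 4.1).
- We prove a matching quasi-polynomial lower bound. It uses i.i.d. samples, a fixed bounded dictionary, any fixed noise level and a regression function of bounded $\mathcal L_1$ norm. It holds even if only large jumps of the generalization error are counted (Theorem 4.2).

### 1.4. Organization

Section 2 fixes the setting. Sections 3 and 4 state the results for arbitrary and for noisy outputs. Section 5 contains the proofs, and Section 6 discusses their scope.

## 2. Preliminaries

### 2.1. Statistical learning theory

The inputs $x_1,\dots,x_m$ are drawn independently from $\rho_X$, and $y_i=f_\rho(x_i)+\xi_i$. The $\xi_i$ are i.i.d. and independent of the inputs. They have mean zero and variance $\sigma^2>0$, and are either Gaussian or uniform on $[-\sqrt3\sigma,\sqrt3\sigma]$. The excess generalization error of $f$ is
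$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_{L^2(\rho_X)}^2 .$$
We identify a function with its vector of sample values, and write $\langle u,v\rangle=m^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Logarithms are natural unless a base is shown.

### 2.2. Greedy learning

Let $\mathcal D_n=(g_1,\dots,g_n)$ be a dictionary with $\|g_i\|\le1$. The norm $\|f\|_{\mathcal L_1}$ is the least value of $\sum|a_i|$ over representations $f=\sum a_ig_i$.

The algorithm δ-TOGL maintains the span $S$ of the selected atoms, initially $\{0\}$, and the residual $r=y-P_Sy$. An atom $g$ is *active* if
$$|\langle r,g\rangle|\ge\delta\|r\|.$$
If $\|r\|\le\delta\|y\|$ or no atom is active, the algorithm returns the least squares fit $f_{\mathbf z}^\delta\in S$. Otherwise it selects the first active atom and repeats.

The word "first" refers to a *scan rule*, which assigns an ordering of the dictionary to each sequence of previously selected indices. The *restart rule* always uses $1,\dots,n$. The *cyclic rule* resumes after the last selected index. Independent random orderings give a uniformly random active atom, as in the variant δ-TOGLR of [13].

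The *run* is the sequence of selected indices. A given run imposes finitely many upper and lower bounds on δ. The thresholds producing it therefore form an interval, which we call a *piece*. For $0<\delta_0<1/2$, let $N(\delta_0)$ be the number of pieces meeting $[\delta_0,1/2]$.

Each step multiplies $\|r\|^2$ by at most $1-\delta^2$. Hence no run with $\delta\ge\delta_0$ is longer than
$$k=k(\delta_0):=\min\{j:(1-\delta_0^2)^j\le\delta_0^2\}\le\lceil2\delta_0^{-2}\log(1/\delta_0)\rceil .$$

## 3. Threshold path of δ-TOGL

The bound on the length of a run gives $N(\delta_0)\le(n+1)^k$. Since only one real parameter varies, one might expect a much smaller count. The following theorem shows that the exponent is exact.

**Theorem 3.1.** *Let the inputs be distinct and let $1\le t\le\min\{k,n,m-2\}$. There are outputs $y$ and a dictionary of at most $n$ atoms for which δ-TOGL, with the restart or cyclic rule, produces at least $\lfloor n/t\rfloor^t$ different estimators as δ ranges over $[\delta_0,1/2]$.*

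For fixed $\delta_0$ and $m\ge k+2$, the worst-case number of pieces is thus $\Theta(n^k)$, against at most $k+1$ for steepest descent. The example is finely tuned, however, and says nothing about noisy outputs. These are the subject of the next section.

## 4. Threshold path under noise

Write $H_k=1+\frac12+\dots+\frac1k$.

**Theorem 4.1.** *Fix the inputs, the dictionary and any scan rule, and put*
$$\Lambda=13\,k\,m^{3/2}\Big(1+\frac{\|f_\rho\|}{\sigma}\Big)\big(16\,n\,k^{3/2}\delta_0^{-4}\big)^{H_k}.$$
*Then*
$$\mathbb E\,N(\delta_0)\le4nk\Lambda .$$
*Moreover, let $\delta_0\le\delta<\delta+\varepsilon\le1/2$. With probability at least $1-\Lambda\varepsilon$, either the run is constant on $[\delta,\delta+\varepsilon]$, or $\|y-f^\delta_{\mathbf z}\|\le(\delta+\varepsilon)\|y\|$.*

By conditioning, the theorem also covers random scan rules. Suppose that $n$, $1/\delta_0$ and $\|f_\rho\|/\sigma$ are polynomially bounded in $m$. Then the path has $\exp(O(\log^2m))$ pieces in expectation, and it is stable at the scale $\exp(-O(\log^2m))$.

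The smoothed analysis of the Lasso might suggest that a polynomial bound is true. The next theorem rules this out.

**Theorem 4.2.** *Let $q$ be an integer larger than an absolute constant, and let*
$$m\ge q^{60},\qquad m^{-1/2}\le\delta_0\le q^{-5},\qquad\sigma>0 .$$
*Let $\rho_X$ be uniform on $[0,1]$ and put $I=[\delta_0,(1+q^{-26})\delta_0]$. There are a dictionary of at most $q^{33}$ functions bounded by $1$ and a regression function with $\|f_\rho\|_{\mathcal L_1}\le2\sigma$, both independent of the sample, such that the following hold for the restart and cyclic rules.*

1. *With probability $1-O(q^{-2})$, every piece meets $I$ in length at most $|I|\exp(-\frac14\log^2q)$.*
2. *The expected number of points of $I$ at which $\mathcal E(f^\delta_{\mathbf z})-\mathcal E(f_\rho)$ jumps from at most $2\sigma^2q^5/m$ to at least $\sigma^2\delta_0/2$ is at least $\exp(\frac14\log^2q)$.*

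*Both statements remain true if the estimator is truncated at any level $M\ge\sigma$.*

Take $\delta_0=m^{-1/4}$, the order recommended in [13], and $q=\lfloor m^{1/60}\rfloor$. Consider dictionaries of at most $m$ atoms bounded by $1$ and targets with $\|f_\rho\|_{\mathcal L_1}\le2\sigma$. Over this class, the two theorems give
$$\sup\mathbb E\,N(m^{-1/4})=\exp\big(\Theta(\log^2m)\big).$$
The same order holds if we count only jumps of the error from $O(\sigma^2m^{-11/12})$ to $\Omega(\sigma^2m^{-1/4})$. In particular, $H_k$ cannot be replaced by $o(\log k)$ in Theorem 4.1.

The upper error level has order δ, whereas the learning bound stated in [13] has a bias term $\delta^2$. The discrepancy arises in the proof there. Its Lemma 6.2 compares $\|r\|^2$ with $2\|y-h\|^2$, and the factor $2$ is later dropped. The absence of active atoms gives only $\|r\|\le\|y-h\|+\delta\|h\|_{\mathcal L_1}$, which permits an excess of order $\sigma\delta\|h\|_{\mathcal L_1}$. We do not use that learning bound.

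## 5. Proofs

### 5.1. Proof of Theorem 3.1

We make the algorithm read the digits of δ in base $Q=\lfloor n/t\rfloor$. Choose $\delta_1\in(\delta_0,1/2)$ with $(1-\delta_1^2)^{t-1}>\delta_1^2$. Take orthonormal vectors $e_0,\dots,e_{t+1}$ and let $y=\sum_{l=1}^{t+1}\alpha_le_l$, where
$$\alpha_l=\delta_1(1-\delta_1^2)^{(l-1)/2}\quad(l\le t),\qquad\alpha_{t+1}=(1-\delta_1^2)^{t/2}.$$
In these coordinates, define $\psi_j(x)=\log x_j-\frac12\log\sum_{i\ge j}x_i^2$ for $1\le j\le t$. Then $\psi_j(y)=\log\delta_1$.

For each $1\le l\le t$ there is $v_l\in e_0+\operatorname{span}(e_{l+1},\dots,e_{t+1})$ with
$$\langle y,v_l\rangle=0,\qquad\langle\nabla\psi_j(y),v_l\rangle=1\quad(l<j\le t).$$
Indeed, the second group of equations is triangular in the coordinates $l+1,\dots,t$, with nonzero diagonal. The first equation is then met by adding a multiple of $\sum_{i>l}\alpha_ie_i$, which is orthogonal to these gradients by homogeneity.

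For small $\varepsilon>0$, the atoms
$$g_{l,s}=e_l+\varepsilon sQ^{-l}(v_l/\alpha_l-e_l),\qquad1\le l\le t,\quad0\le s<Q,$$
have norm at most $1$. Order them by increasing $l$, and then by decreasing $s$.

Suppose that $g_{l,s_l}$ has been selected for each $l<j$. The least squares coefficients are $\alpha_l+O(\varepsilon)$. The coordinates of $r$ with index below $j$ are $O(\varepsilon)$. The others agree, up to $O(\varepsilon^2)$, with those of $y-\varepsilon\sum_{l<j}s_lQ^{-l}v_l$. Thus the earlier groups have correlations $O(\varepsilon)$, and
$$\frac{\langle r,g_{j,s}\rangle}{\|r\|}=\delta_1\Big(1-\varepsilon\sum_{l<j}s_lQ^{-l}-\varepsilon sQ^{-j}\Big)+O(\varepsilon^2).$$

Given digits $s_1,\dots,s_t$, take
$$\delta=\delta_1\Big(1-\varepsilon\sum_{l\le t}s_lQ^{-l}-\tfrac12\varepsilon Q^{-t}\Big).$$
For small ε, the atom $g_{j,s}$ is active at step $j$ exactly when $s\le s_j$. The choice of $\delta_1$ prevents the residual test from stopping the run early. The run therefore selects $g_{1,s_1},\dots,g_{t,s_t}$ and stops. The $e_0$-coordinate of the estimator is $\varepsilon\sum_ls_lQ^{-l}+O(\varepsilon^2)$, so the $Q^t$ estimators are distinct. ∎

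### 5.2. Proof of Theorem 4.1

The idea is that a run can be recovered from a perturbed output vector together with a record of its near-ties. Its other steps need not be recorded. We then find a scale at which the record is short. Pigeonholing over scales also underlies the quasi-polynomial smoothed bound of Etscheid and Röglin [3] for local max-cut.

Let φ be the density of $y$, and put
$$\eta_*=m^{-3/2}(1+\|f_\rho\|/\sigma)^{-1},\qquad G=16nk^{3/2}\delta_0^{-4}.$$

**Lemma 5.1.** *There is a probability density $\bar\varphi$ such that $\varphi(y)\le13\bar\varphi(y')$ whenever $\|y'-y\|\le\eta_*\|y\|$.*

**Proof.** We have $\|y'-f_\rho\|\le(1+1/m)\|y-f_\rho\|+\sigma m^{-3/2}$, and hence
$$m\|y'-f_\rho\|^2\le(1+1/m)^3m\|y-f_\rho\|^2+2\sigma^2 .$$
For Gaussian noise, obtain $\bar\varphi$ by multiplying the variance by $(1+1/m)^3$. The ratio of the densities is at most $e^{5/2}<13$.

For uniform noise, $\varphi(y)>0$ implies $|y_i'-y_i|\le\sqrt m\,\eta_*\|y\|\le\sqrt3\sigma/m$. Enlarging the noise interval by the factor $1+1/m$ gives a ratio of at most $e$. ∎

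The *long run* at $\delta\in[\delta_0,1]$ continues until no atom is active or $r=0$. Denote its indices by $i_l$ and its residuals by $r_l$. Step $l$ is *regular* if $\|r_l\|>\delta_0\|y\|$. The regular steps form an initial segment of length less than $k$. The *margin* of step $l$ is
$$\mu_l=\frac{|\langle r_{l-1},g_{i_l}\rangle|}{\|r_{l-1}\|}-\delta\ge0 .$$

**Lemma 5.2.** *Fix $\delta\in[\delta_0,1]$, $0<\eta\le\eta_*$, $1\le j\le k$ and $\varepsilon_1,\dots,\varepsilon_j>0$. Consider the event that exactly $j$ regular steps have margin at most η, and that they can be listed as $l_1,\dots,l_j$ with $\mu_{l_a}\le\varepsilon_a$. Its probability is at most $13\prod_{a\le j}(G\varepsilon_a/\eta)$.*

**Proof.** Fix the record $(l_a,i_{l_a})_{a\le j}$, for which there are at most $(kn)^j$ choices. Let τ be an index sequence of length $\max_al_a$ that agrees with the record. Let $E_\tau$ be the set of $y$ for which the event holds with this record and the long run begins with τ. We only consider nonempty $E_\tau$.

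Apply Gram–Schmidt to the atoms of τ, and complete the result to an orthonormal basis $(e_l)$. Put $\kappa=\eta\delta_0/(4\sqrt k)$. For $y\in E_\tau$, define the cube
$$C(y)=\Big\{y+\sum_{a\le j}x_ae_{l_a}:\ |x_a|\le\kappa\|y\|\Big\},$$
and let $E'_\tau$ be the union of these cubes.

*The sets $E_\tau'$ are disjoint.* If $y'\in C(y)$, then $\|y'-y\|\le\eta\delta_0\|y\|/4$. Let $r$ and $r'$ be the residuals of $y$ and $y'$ after an initial segment of τ. Regularity gives
$$\Big\|\frac r{\|r\|}-\frac{r'}{\|r'\|}\Big\|\le\frac{2\|y-y'\|}{\|r\|}<\frac\eta2 .$$
Suppose that $y'\in E'_\tau\cap E'_{\tilde\tau}$, and let $l$ be the first position where τ and $\tilde\tau$ differ. We may assume that $i_l$ is scanned before $\tilde i_l$.

Position $l$ is not in the record, so $g_{i_l}$ has normalized correlation above $\delta+\eta$ on $E_\tau$. On $E_{\tilde\tau}$ this atom is skipped, so its correlation is below δ. At $y'$ the correlation is then both above and below $\delta+\eta/2$, a contradiction.

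*A volume estimate.* Fix $y'$, and consider the $y\in E_\tau$ with $y'\in C(y)$. They lie in a $j$-dimensional plane and satisfy $\|y'\|/2\le\|y\|\le2\|y'\|$. Put $x=|\langle y,e_l\rangle|$ and $d_l=|\langle g_{i_l},e_l\rangle|$. Then
$$\delta+\mu_l=\frac{d_l\,x}{\sqrt{x^2+\|r_l\|^2}},$$
so $d_l\ge\delta_0$. Here $\|r_l\|$ depends only on the coordinates after $l$. The derivative in $x$ is decreasing, and at each of the points considered it equals
$$\frac{d_l\|r_l\|^2}{\|r_{l-1}\|^3}\ge\frac{\delta_0^3}{2\|y'\|}.$$
Given the later coordinates, the condition $0\le\mu_{l_a}\le\varepsilon_a$ therefore confines coordinate $l_a$ to a set of length at most $4\|y'\|\varepsilon_a/\delta_0^3$. Integrating the coordinates in increasing order of index yields
$$\operatorname{vol}_j\{y\in E_\tau:y'\in C(y)\}\le\prod_a\frac{4\|y'\|\varepsilon_a}{\delta_0^3}.$$

*Summation.* Average Lemma 5.1 over $C(y)$, whose volume is at least $(\kappa\|y'\|)^j$ for each $y'\in C(y)$. Fubini's theorem gives
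$$\mathbb P(E_\tau)\le13\prod_a\frac{4\varepsilon_a}{\kappa\delta_0^3}\int_{E_\tau'}\bar\varphi .$$
By disjointness, the integrals sum over τ to at most $1$. Summing over the records proves the lemma. ∎

**Lemma 5.3.** *For $\delta\in[\delta_0,1]$ and $\varepsilon>0$, the probability that some regular step has margin at most ε is at most $\Lambda\varepsilon$.*

**Proof.** Put $\eta_j=\eta_*G^{H_j-H_k}$ for $1\le j\le k$. We may assume $\varepsilon\le\eta_1$, since otherwise $\Lambda\varepsilon>1$.

On the event in question, take the least $j\ge1$ such that at most $j$ regular steps have margin at most $\eta_j$. It exists because $j=k$ qualifies. By minimality there are exactly $j$ such steps. Their margins, in increasing order, are at most $\varepsilon,\eta_1,\dots,\eta_{j-1}$.

Since $\sum_{i<j}(H_j-H_i)=j-H_j$, Lemma 5.2 bounds the probability for this $j$ by
$$13\,G^j\,\frac{\varepsilon}{\eta_j}\prod_{i<j}\frac{\eta_i}{\eta_j}=\frac{13\,\varepsilon\,G^{H_j}}{\eta_j}=\frac{13\,\varepsilon\,G^{H_k}}{\eta_*}.$$
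Summing over $j\le k$ gives $\Lambda\varepsilon$. ∎

**Proof of Theorem 4.1.** Let $\mathcal C$ be the finite set of thresholds in $[\delta_0,1]$ at which some regular step has margin zero. Inactivity is a strict inequality, so the long run does not change when the threshold is lowered slightly. Consequently,
$$|\mathcal C|\le1+\liminf_{\varepsilon\to0}\frac1\varepsilon\int_{\delta_0}^1\mathbf 1\{\text{some regular step at }\delta\text{ has margin}\le\varepsilon\}\,d\delta .$$
Fatou's lemma and Lemma 5.3 give $\mathbb E|\mathcal C|\le1+\Lambda$.

Take a nonempty regular initial segment of a long run, and raise the threshold by its smallest margin. It remains an initial segment, and the new threshold lies in $\mathcal C$. Hence there are at most $k|\mathcal C|$ such segments. In an actual run, every step except possibly the last is regular. Thus $N(\delta_0)\le(n+1)(1+k|\mathcal C|)$, which has expectation at most $4nk\Lambda$.

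Finally, suppose that $\|y-f_{\mathbf z}^\delta\|>(\delta+\varepsilon)\|y\|$. Then all steps are regular, and the run ends because no atom is active. If all margins exceed ε, the same run occurs throughout $[\delta,\delta+\varepsilon]$. Lemma 5.3 completes the proof. ∎

### 5.3. Proof of Theorem 4.2

We build a dictionary on which the algorithm creates its own near-ties. It maintains functions whose correlations are close to the threshold, and spends four of them to bring a fifth closer by a polynomial factor. The recursion is in the spirit of algorithmic cooling [8]. The residual norm falls at a rate that depends on the unknown δ, so the lengths of these functions must be corrected as well.

Throughout this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$ and are uniform in all other parameters.

At a given stage, let $u^\perp=u-P_Su$ and
$$p(u)=\frac{\langle r,u\rangle}{\delta\|r\|}.$$
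An atom $g$ is active exactly when $|p(g)|\ge1$. We call a family of functions *registers* if their projections $u^\perp$ are nonzero and mutually orthogonal. Given $V>0$, the *errors* of a register are
$$a(u)=p(u)-1,\qquad b(u)=\frac{V\delta^2}{\|u^\perp\|^2}-1 .$$

**Lemma 5.4.** *Let $u,z_1,\dots,z_i$ be among the registers, with errors $(a,b)$ and $(a_l,b_l)$. For real $\theta_1,\dots,\theta_i$, put*
$$A_i=(1+a)(1+b)-\sum_{l\le i}\theta_l(1+a_l)(1+b_l),\qquad B_i=1+b+\sum_{l\le i}\theta_l^2(1+b_l),$$
$$R_i^2=1-\frac1V\Big[(1+a)^2(1+b)+\sum_{l\le i}(1+a_l)^2(1+b_l)-\frac{A_i^2}{B_i}\Big],$$
*and assume $R_i>0$. After the functions $z_l+\theta_lu$, $l\le i$, are added to $S$, all registers other than $z_1,\dots,z_i$ remain registers. The new values for $u$ are*
$$p(u)=\frac{A_i}{B_iR_i},\qquad1+b(u)=B_i .$$
*For every other remaining register, $p$ is divided by $R_i$ and $b$ is unchanged.*

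**Proof.** Within $U=\operatorname{span}(u^\perp,z_1^\perp,\dots,z_i^\perp)$, the vectors orthogonal to the added functions are the multiples of
$$v=(1+b)u^\perp-\sum_{l\le i}\theta_l(1+b_l)z_l^\perp .$$
We have $\langle u,v\rangle=V\delta^2$, $\|v\|^2=V\delta^2B_i$ and $\langle r,v\rangle=\delta\|r\|A_i$. The new $u^\perp$ is therefore $v/B_i$. The component of $r$ in $U$ is replaced by its component along $v$, which multiplies $\|r\|^2$ by $R_i^2$. The projections of the other registers are orthogonal to $U$ and do not change. ∎

Fix $0<w\le q^{-24}$ and put $\Delta=wq^{-5}$. The next lemma shows that one selection can measure $p(u)$ to accuracy $2\Delta$.

**Lemma 5.5.** *Let $\omega\in\{q^{-10},q^{-16}\}$, $|\theta^0|\le1/10$ and $P_z,P_u\in[3/4,5/4]$. Put $\theta(s)=\theta^0+s\omega$. For integers $|s|\le q^5$ and $|j|\le5q^5/\omega$, list the atoms*
$$\frac{z+\theta(s)u}{P_z+\theta(s)P_u+\omega\Delta(s^2+j)/2}$$
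*by decreasing $j$. Each denominator is within $3w$ of $P_z+\theta(s)P_u$. If $|p(z)-P_z|\le w$ and $|p(u)-P_u|\le w$, then the list contains an active atom, and the first one satisfies*
$$|p(u)-P_u-s\Delta|\le2\Delta .$$

**Proof.** The bound on the denominators follows from the ranges of $s$ and $j$. Write $x=p(u)-P_u$ and $x'=p(z)-P_z$. The atom $(s,j)$ is active exactly when
$$j\le\Phi(s):=\frac{2(x'+\theta^0x)}{\omega\Delta}+\frac{x^2}{\Delta^2}-\Big(s-\frac x\Delta\Big)^2 .$$
Since $|\Phi(s)|<5q^5/\omega-1$, the first active atom has $j=\lfloor\max_s\Phi(s)\rfloor$. Some admissible integer is within $1/2$ of $x/\Delta$. The selected $s$ therefore satisfies $(s-x/\Delta)^2\le5/4$. ∎

We now combine two measurements with two corrections. Put $\lambda=(1+14q^{-4})^{1/2}$ and $\gamma=(1-4/V)^{1/2}$.

**Lemma 5.6.** *Let $q^4/2\le V\le q^4$. Given functions $u,z_1,\dots,z_4$, there is a list of $O(q^{31})$ atoms that depends only on these functions and on $q,V,w$. Each atom has the form $c(z_l+\theta u)$, with $c=1+o(1)$ and $\theta=O(q^{-2})$.*

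*Suppose that the five functions belong to a family of registers that all satisfy $|a|\le w/q$ and $|b|\le w$. Then scanning this list has the following effect.*

1. *Exactly four atoms are selected, one for each $z_l$, at increasing positions of the list. Meanwhile, all remaining registers have $p=1+o(1)$.*
2. *Afterwards, with respect to $V-4$, the register $\gamma\lambda u$ has errors $a=O(wq^{-2})$ and $b=O(wq^{-1})$.*
3. *For every other remaining register $v$, the errors of $\gamma v$ with respect to $V-4$ are its former errors, except for a change of $O(wq^{-4})$ in $a$.*

**Proof.** *Step 1: the parameters.* A *label* is a pair of integers $(s_1,s_2)$ with $|s_1|,|s_2|\le q^5$. For each label, put
$$\theta_1=\frac1{2V}+s_1q^{-10},\qquad\theta_2=q^{-2}+s_2q^{-16},\qquad\hat a=s_1\Delta,\qquad\hat b=2V(s_2-s_1)\Delta .$$
Then $|\hat a|,|\hat b|\le4q^{-20}$. Define $\theta_3>\theta_4$ by
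$$\sum_{l=1}^4\theta_l=1+\hat a+\hat b-\lambda,\qquad\sum_{l=1}^4\theta_l^2=\lambda^2-1-\hat b .\tag{5.1}$$
In the variables $t_l=q^2\theta_l$, these equations read $\sum t_l=o(1)$ and $\sum t_l^2=14+o(1)$. They have a real solution, and
$$(t_1,t_2,t_3,t_4)=(0,1,2,-3)+o(1).$$
Near this point, $t_3$ and $t_4$ are smooth functions of $t_1$, $t_2$ and the two right-hand sides. Differentiation gives
$$\frac{\partial t_4}{\partial t_1}=-\frac25+o(1),\qquad\frac{\partial t_4}{\partial t_2}=-\frac15+o(1).\tag{5.2}$$
The rescaled right-hand sides vary by $O(q^{-16})$ between labels. This contributes only $O(q^{-18})$ to $\theta_3$ and $\theta_4$.

Let $\bar A_i,\bar B_i,\bar R_i$ be the quantities of Lemma 5.4 with all errors set to zero, and put
$$F_i(\theta)=\frac{1+\theta\bar A_i/\bar B_i}{\bar R_i}.$$
After $i\le3$ selections with parameters $\theta_1,\dots,\theta_i$, that lemma gives
$$p(z_{i+1}+\theta u)=F_i(\theta)+O(w)\qquad(|\theta|\le1).\tag{5.3}$$

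*Step 2: different labels are separated.* Consider two distinct labels, and mark the second by primes. If $s_1\ne s_1'$, put $d=|\theta_1-\theta_1'|\ge q^{-10}$, and note that $|\theta_2-\theta_2'|\le2q^{-11}=o(d)$. Otherwise put $d=|\theta_2-\theta_2'|\ge q^{-16}$. In both cases, $\theta_l-\theta_l'=O(d)$ for all $l$.

We have
$$\bar A_1=1-\theta_1,\qquad\bar A_2=1-\theta_1-\theta_2,\qquad\bar A_3=\lambda-\hat a-\hat b+\theta_4 .$$
Using (5.2) for the last of these, we obtain
$$|\bar A_i-\bar A_i'|\ge d/6,\qquad\bar B_i-\bar B_i'=O(q^{-2}d).$$
This holds for $i=2,3$, and also for $i=1$ if $s_1\ne s_1'$.

Let $q^{-2}/2\le|\theta|\le4q^{-2}$. Since $1/V=O(q^{-4})$, the derivatives of $F_i(\theta)$ in $\bar A_i$ and $\bar B_i$ are $(1+o(1))\theta$ and $O(q^{-2})$. Hence
$$F_i'(\theta)-F_i(\theta)=(1+o(1))\,\theta\,(\bar A_i'-\bar A_i),\qquad|F_i'(\theta)-F_i(\theta)|\ge q^{-18}/13,\tag{5.4}$$
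where $F_i'$ belongs to the second label.

*Step 3: the list.* It consists of four consecutive blocks.

- Block 1 is the list of Lemma 5.5 for $z_1$, with $\theta^0=1/(2V)$, $\omega=q^{-10}$ and $P_z=P_u=1$.
- Block 2 has one sublist for each $s_1$. This is the list of Lemma 5.5 for $z_2$, with $\theta^0=q^{-2}$, $\omega=q^{-16}$, $P_z=1/\bar R_1$ and $P_u=\bar A_1/(\bar B_1\bar R_1)$.
- For $i=2,3$, block $i+1$ has one sublist for each label. It consists of the single atom $(z_{i+1}+\theta_{i+1}u)/(F_i(\theta_{i+1})-q^{-20})$.

In block $i+1$, order the sublists by decreasing $\operatorname{sign}(\theta_{i+1})\bar A_i$. This sign does not depend on the label.

Once an atom of a block is selected, every atom of that block equals $O(q^{-2})u$ modulo $S$. The block is then inactive as long as $p(u)=O(1)$. After $i$ selections, (5.3) and (5.4) show that every sublist of block $i+1$ preceding the one matching those selections is inactive. For $i=2,3$, the matching atom is active by (5.3), since $w\le q^{-24}$. It remains to examine the first two selections.

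*Step 4: the measurements.* By Lemma 5.5, block 1 selects an index $s_1$ with $\hat a=a+O(\Delta)$. Since $|a|,|a_1|\le w/q$ and $\theta_1=O(q^{-4})$, Lemma 5.4 gives
$$\frac{A_1}{B_1}-\frac{\bar A_1}{\bar B_1}=a-\theta_1(b_1-b)+O(\Delta),\qquad R_1^2-\bar R_1^2=-\frac{b_1}V+O(\Delta).$$
Thus, after the first selection,
$$p(u)-\frac{\bar A_1}{\bar B_1\bar R_1}=a-\theta_1(b_1-b)+\frac{b_1}{2V}+O(\Delta)=a+\frac b{2V}+O(\Delta).\tag{5.5}$$
The unknown $b_1$ cancels because $|\theta_1-1/(2V)|\le q^{-5}$.

Both (5.5) and $p(z_2)-1/\bar R_1$ are $O(w/q)$. Hence Lemma 5.5 applies to the matching sublist of block 2. It selects $s_2$ with $s_2\Delta=a+b/(2V)+O(\Delta)$. Therefore
$$\hat a=a+O(wq^{-5}),\qquad\hat b=b+O(wq^{-1}).$$
Since $A_i,B_i,R_i=1+o(1)$ at every step, assertion 1 follows.

*Step 5: the corrected errors.* By (5.1),
$$A_4=\lambda+(b-\hat b)+O(wq^{-2}),\qquad B_4=\lambda^2+(b-\hat b)+O(wq^{-4}).$$
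In particular $A_4^2/B_4=1+O(w)$, so $\gamma/R_4=1+O(wq^{-4})$. Multiplying a register by γ while replacing $V$ by $V-4$ leaves its error $b$ unchanged. This proves assertion 3.

The errors of $\gamma\lambda u$ are
$$\frac{\gamma}{R_4}\cdot\frac{\lambda A_4}{B_4}-1=O(wq^{-2}),\qquad\frac{B_4}{\lambda^2}-1=O(wq^{-1}).$$
The first estimate uses $\lambda A_4-B_4=(\lambda-1)(b-\hat b)+O(wq^{-2})$. This proves assertion 2. ∎

**Proof of Theorem 4.2.** *The distribution.* Let $L=\lfloor\log_5q\rfloor$ and $K=5^L$. Divide $[0,1]$ into equal intervals $X_1,\dots,X_{K+2}$, and put $e_j=\sqrt{K+2}\,\mathbf 1_{X_j}$. These functions are orthonormal in $L^2(\rho_X)$ and orthogonal on every sample. Define
$$f_\rho=Y\Big(q^{-2}\sum_{j\le K}e_j+\frac65\sqrt{\delta_0}\,e_{K+1}\Big),\qquad Y=\sigma\Big(1-Kq^{-4}-\frac{36}{25}\delta_0\Big)^{-1/2}.$$
Then $\mathbb Ey_i^2=Y^2$ and $Y=(1+o(1))\sigma$.

Put $\zeta=q^2m^{-1/2}\le q^{-28}$. Let Ω be the event that, for all $j$,
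$$\big|\|e_j\|^2-1\big|\le\zeta,\qquad|\langle\xi,e_j\rangle|\le\sigma\zeta,\qquad\big|\|\xi\|^2-\sigma^2\big|\le\sigma^2\zeta .$$
The three variances are at most $(K+2)/m$, $\sigma^2/m$ and $2\sigma^4/m$. Chebyshev's inequality gives $\mathbb P(\Omega)=1-O(q^{-2})$. From now on we work on Ω, with $\delta\in I$.

We have $\|y\|=Y(1+O(\zeta))$, and the projection of $y$ onto the span of all the $e_j$ has norm $O(\sigma q^{-3/2})$. All atoms will lie in that span. Hence $\|r\|=(1+o(1))\|y\|$ throughout, and the residual test never stops the run. Also, every estimator has supremum norm $O(\sigma/q)$, so truncation has no effect.

*The main part of the dictionary.* Start with $V=q^4$ and the registers $u_j=\delta_0q^2e_j$, $j\le K$. Both errors of each are $O(q^{-26})$. Put $w_\ell=q^{-24-\ell/2}$.

In round $\ell=0,\dots,L-1$, divide the $5^{L-\ell}$ registers into groups of five. For each group in turn, append the list of Lemma 5.6 with $w=w_\ell$. Then discard its $z_1,\dots,z_4$, rescale the remaining registers as in the lemma, and lower $V$ by $4$.

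This prescription depends neither on the sample nor on δ. It uses $(K-1)/4$ lists and keeps $V\ge q^4-q$. Every register is a multiple $(1+o(1))u_j$ of an initial one.

We claim that at the start of round ℓ all registers satisfy
$$|a|\le w_\ell/(2q),\qquad|b|\le w_\ell .\tag{5.6}$$
This holds for $\ell=0$. During a round, assertion 3 changes each $a$ by $O(w_\ell q^{-3})$ in total. With assertion 2, this keeps the hypotheses of Lemma 5.6 valid. The survivors end the round with $a=O(w_\ell q^{-2})$ and $b=O(w_\ell q^{-1})$, which gives (5.6) for $\ell+1$.

Earlier lists do not interfere. A discarded register $z$ satisfies $p(z)=-\theta p(u)$ at all later times, where $\theta=O(q^{-2})$ and $u$ is discarded later or not at all. By backward induction, $|p(u_j)|\le2$ for all $j$ as long as the remaining registers have $|p|\le1+o(1)$. Every atom of an earlier list then has $p=O(q^{-2})$ and is inactive.

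Both scan rules thus make the same first $K-1$ selections. These span a hyperplane of $W=\operatorname{span}(e_1,\dots,e_K)$. One register $u_*$ remains, and at that moment
$$\Psi(\delta):=p(u_*)\in[1-w_L,1+w_L].\tag{5.7}$$

*The end of the dictionary.* Put $h=\sqrt{\delta_0}\,e_{K+1}$ and $h'=\sqrt{\delta_0}\,e_{K+2}$. Since $\zeta=o(\sqrt{\delta_0})$, we have $p(h)=6/5+o(1)$ and $p(h')=o(1)$ while $S\subseteq W$. For a number $\vartheta\in[1-w_L,1+w_L]$ to be fixed below, append
$$u_*/\vartheta,\qquad g=\tfrac12(h+h'+u_*),\qquad\mathbf 1_{X_1},\dots,\mathbf 1_{X_K},\qquad h .$$
The dictionary now has $O(q^{32})\le q^{33}$ atoms, all bounded by $1$. Its last $K+1$ atoms give
$$\|f_\rho\|_{\mathcal L_1}\le Y\big(Kq^{-2}\sqrt{K+2}+6/5\big)\le2\sigma .$$

Suppose that $\Psi(\delta)\ge\vartheta$. Then $u_*/\vartheta$ is selected, and $S=W$. Now $p(g)=3/5+o(1)$, so the next selection is $h$, after which no atom is active. The final span contains $f_\rho$, and
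$$\mathcal E(f_{\mathbf z}^\delta)-\mathcal E(f_\rho)=\sum_{j\le K+1}\frac{\langle\xi,e_j\rangle^2}{\|e_j\|^4}\le\frac{2\sigma^2q^5}m .\tag{5.8}$$

Suppose instead that $\Psi(\delta)<\vartheta$. Then $p(g)=11/10+o(1)$, and $g$ is selected. We still have $p(u_*)=1+o(1)$, because
$$\frac{\langle g^\perp,u_*\rangle}{\|g^\perp\|^2}=O(\delta_0q^4)=o(1).$$
Since $u_*$ is an $o(1)$ multiple of one of the indicators, that indicator is active. The next selected atom therefore lies in $W$, and $S$ becomes $W+\operatorname{span}(h+h')$. Now $p(h)=3/5+o(1)$ and every other atom lies in $S$, so the run stops. The distance of $f_\rho$ from $S$ gives
$$\mathcal E(f_{\mathbf z}^\delta)-\mathcal E(f_\rho)\ge\frac12\cdot\frac{36}{25}\,Y^2\delta_0\ge\frac{\sigma^2\delta_0}2 .\tag{5.9}$$

*Counting.* The first $K-1$ selections do not depend on ϑ. They partition $I$ into finitely many intervals $J$, and on each of them $\Psi(\delta)=c_J/\delta$ for a constant $c_J$. By (5.7), each $J$ has logarithmic length at most $3w_L$. Its ordinary length is thus at most
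$$4w_L\delta_0=4q^{2-L/2}|I| .\tag{5.10}$$

Let $\nu(\vartheta)$ be the number of intervals $J$ in whose interior Ψ takes the value ϑ. At each such point, the error jumps from (5.8) to (5.9). The map $\delta\mapsto c_J/\delta$ preserves logarithmic length, so
$$\int_{1-w_L}^{1+w_L}\nu(\vartheta)\,\frac{d\vartheta}\vartheta=\log(1+q^{-26}).$$
The range of integration has logarithmic length at most $3w_L$. Taking expectations, we find a deterministic ϑ with
$$\mathbb E[\nu(\vartheta)\mathbf 1_\Omega]\ge\tfrac16\,\mathbb P(\Omega)\,q^{L/2-2}.\tag{5.11}$$
Finally, $L\ge\log q/\log5-1$ and $1/(2\log5)>1/4$. For large $q$, (5.10) gives assertion 1 and (5.11) gives assertion 2. ∎

## 6. Concluding remarks

When δ-TOGL takes the first active atom, its threshold path can be almost as large as the family of all $k$-subsets of the dictionary. Output noise always reduces the expected size to a quasi-polynomial, and in general it does no more. In the regime of [13], the resolution at which stability in δ can be guaranteed for every dictionary is $\exp(-\Theta(\log^2m))$.

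**Remark 6.1.** Our dictionaries are built for the purpose, and we have not optimized the powers of $q$. They do not conflict with the stable behaviour observed in [12, 13] for Gaussian radial basis functions. Nor do they show that a search over a grid of thresholds must miss every good estimator. They show that no grid of polynomial size is guaranteed to resolve the path or its error curve.

**Remark 6.2.** Two questions remain open here. First, our bounds agree up to a constant factor in the exponent when $m$, $n$ and $1/\delta_0$ are polynomially related. We do not know the exact exponent of $n$ for fixed $\delta_0$. Second, Theorem 4.1 covers a uniformly random choice of active atom, whereas Theorem 4.2 uses the order of the dictionary. We do not know whether random scanning makes the expected path polynomial.
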